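# ON THE CRITICAL ORDERS OF RADIAL-ASYMPTOTIC DERIVATIVES OF THE BORWEIN PERTURBATION MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order radial-asymptotic derivative combines a step $t$ in a given direction with an independent correction of size $s$. We call $\alpha>1$ a critical order if the resulting difference quotients have no common limit for $s=t^{\alpha+o(1)}$. We determine all possible critical orders for $C^\infty$ parametric vector optimization problems with the componentwise order, strongly convex objectives, and finitely many convex constraints satisfying Slater's condition. For the Borwein efficient solution map they are exactly $3/2,2,5/2,\dots$. For the Borwein efficient frontier map they are exactly the rational numbers $\alpha\ge 3/2$. If no constraint is active at the reference Borwein solution, the first list becomes the integers $\alpha\ge2$, and the second becomes $2$, $3$ and the rational numbers $\alpha\ge4$.

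**Mathematics Subject Classification.** 90C31, 90C29, 49J53, 14P10.

**Keywords.** Parametric vector optimization, radial-asymptotic derivative, Borwein efficient solution map, Borwein efficient frontier map, critical order.

## 1. Introduction

Derivatives of perturbation maps describe how the efficient solutions and efficient values of a vector optimization problem respond to a change in its data. Their study through tangent cones goes back to Tanino [17]. Proto-differentiability, due to Rockafellar [15], asks that the difference quotients of the graph converge. First-order semi-differentiability of the frontier map was obtained in [10]. In [20, 21], Tung gave conditions for proto-differentiability of second and higher order, and in [22] he treated asymptotic derivatives in the spirit of Penot [12]. Recently, Bao and Cao [1] derived second-order formulas for the solution map from an error bound between values and decisions. Related work concerns constraint systems with nonunique multipliers [7, 16], the topology of Pareto sets of strongly convex problems [8], and second-order tangent sets of analytic sets [18].

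The second-order constructions in these papers tie the size $s$ of the correction to the step $t$, through $s=t^2$ or $t^2\ll s\ll t$. The radial-asymptotic derivative of [19] leaves $s$ free. In [13], Pham and Nguyen studied the corresponding proto-differentiability of the Borwein efficient solution map $\mathcal H$ and the Borwein efficient frontier map $\mathcal B$, under directional compactness and further hypotheses. This property requires the same limit at all relative sizes of $s$ and $t$, so it fails even for a parabola. It is therefore natural to ask at which relative sizes the limit can change. We have not found this question in the literature.

We answer it for $C^\infty$ problems with the componentwise order, strongly convex objectives, and convex constraints satisfying Slater's condition. Table 1 lists exactly the exponents $\alpha>1$ at which, for some problem of the given class, the limit changes near $s=t^\alpha$.

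**Table 1.** The possible critical orders.

| Constraints active at the reference Borwein solution | $\mathcal H$ | $\mathcal B$ |
|---|---|---|
| (S) arbitrary | $\{\frac32,2,\frac52,3,\dots\}$ | $\mathbb Q\cap[\frac32,\infty)$ |
| (N) all affine, or with independent gradients, jointly in parameter and decision | $\{2,3,4,\dots\}$ | $\mathbb Q\cap[2,\infty)$ |
| (U) none | $\{2,3,4,\dots\}$ | $\{2,3\}\cup(\mathbb Q\cap[4,\infty))$ |

In particular, the solution map has a single possible transition strictly between first and second order, whereas for the frontier map the possible transitions are dense in $[3/2,2]$. No rank condition on the objectives is needed.

Section 2 defines critical orders and proves the tools on semialgebraic sets and polyhedra. Section 3 proves the restrictions in Table 1 and constructs problems attaining every entry.

## 2. Preliminaries

All spaces are Euclidean, $Y=\mathbb R^m$, $K=\mathbb R^m_+$, and $\Delta$ is the unit simplex of $Y$. We write $d(z,S)$ for the distance to $S$, with $d(z,\emptyset)=\infty$. A cone is a set invariant under positive scalings. The letter $c$ denotes positive constants that may change from line to line.

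Sets converge in the Painlevé–Kuratowski sense, with the empty limit allowed. This is equivalent to pointwise convergence of the functions $\min\{1,d(\cdot,S_n)\}$.

We use cylindrical decomposition, curve selection and Puiseux expansions for semialgebraic sets [2], and the following two error bounds.

*Hoffman's lemma* [9]. The distance from a point to the nonempty solution set of a finite linear system is at most a constant times its residual. The constant does not depend on the right-hand side.

*Robinson's theorem* [14]. Let $G$ be $C^1$, let $D$ be closed and convex, and let $\bar v\in D$ satisfy $G(\bar a,\bar v)=0$ and $0\in\operatorname{int}\nabla_vG(\bar a,\bar v)(D-\bar v)$. Then
$$d(v,\{v'\in D: G(a,v')=0\})\le c\|G(a,v)\|$$
for all $(a,v)$ near $(\bar a,\bar v)$ with $v\in D$.

**Definition 2.1** (see [13])**.** A point $y\in\Omega\subseteq Y$ is Borwein minimal, written $y\in\operatorname{BoMin}_K\Omega$, if $\operatorname{cl}\{\tau(y'-y):\tau\ge0,\ y'\in\Omega\}\cap(-K)=\{0\}$.

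**Definition 2.2** (see [13, 19])**.** Let $G$ be a set-valued map, $(\bar p,\bar y)\in\operatorname{gph}G$, and let $(\bar u,\bar v)$ be a direction. The second-order radial-asymptotic derivative at $p$ consists of those $y$ such that, for some $t_n\to0^+$ and $r_n>0$, there are $(p_n,y_n)\to(p,y)$ with $t_nr_np_n\to0$ and
$$\bar y+t_n\bar v+\tfrac12t_nr_ny_n\in G(\bar p+t_n\bar u+\tfrac12t_nr_np_n).$$
Replacing "for some" by "for all" gives the adjacent derivative. If the two agree for all $p$, then $G$ is second-order radial-asymptotic proto-differentiable.

Taken literally, the choice $r_n=1/t_n$ makes the adjacent derivative empty at every $p\ne0$. We only use sequences $r_n\to0$, for which $t_nr_np_n\to0$ holds automatically. Move the reference point to the origin, and put $S=\operatorname{gph}G$, $w=(\bar u,\bar v)$ and $s_n=t_nr_n/2$. The definition then concerns the upper and lower limits of the sets
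$$S_{t,s}:=(S-tw)/s.$$

**Definition 2.3.** A *scale* is a sequence of positive pairs $(t_n,s_n)$ with $t_n\to0$ and $s_n/t_n\to0$. It has *order* $\alpha>1$ if $\log s_n/\log t_n\to\alpha$. The order $\alpha$ is *regular* for $S$, or for $G$, in the direction $w$ if $S_{t_n,s_n}$ converges to the same set along all scales of order $\alpha$. Otherwise it is *critical*.

**Remark 2.4.** (i) Regularity of $\alpha$ is the property of Definition 2.2 with both quantifiers restricted to $r_n=t_n^{\alpha-1+o(1)}$. It depends only on $\operatorname{cl}S$ near $0$.

(ii) The limit at a regular order is a cone, because multiplying $s_n$ by a positive constant preserves the order.

**Lemma 2.5.** *A semialgebraic function $h:(0,\infty)^2\to[0,1]$ has a common limit along all scales of a given irrational order.*

*Proof.* Fix $a\in\mathbb R$. For small $t$, the graphs of finitely many positive semialgebraic functions $s=\varphi_i(t)$ divide the domain into bands, each contained in or disjoint from $\{h>a\}$. Each $\varphi_i$ is asymptotic to a multiple of a rational power of $t$. Hence all scales of the given order eventually lie in the same band. Thus no $a$ lies strictly between two cluster values. □

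Following the idea of [5], we call two sets containing $0$ *$\gamma$-close* if every point $z$ of either set that is near $0$ lies within $c\|z\|^\gamma$ of the other.

**Proposition 2.6.** *Let $0\in S$ and $\gamma>1$, and fix $w$.*

(i) *If $S$ is $\gamma$-close to a semialgebraic set, every irrational order in $(1,\gamma)$ is regular.*

(ii) *If $S$ is $\gamma$-close to a semialgebraic cone, $S_{t_n,s_n}$ has a common limit along all scales with $t_n^\gamma/s_n\to0$.*

(iii) *A semialgebraic set $S$ has no critical order if and only if $S_{t_n,s_n}$ has a common limit along all scales.*

*Proof.* Bounded parts of $S_{t_n,s_n}$ come from points of norm $O(t_n)$. So, when $t_n^\gamma/s_n\to0$, we may replace $S$ by any $\gamma$-close set. Fix $\zeta$ and put $h(t,s)=\min\{1,d(\zeta,S_{t,s})\}$. Lemma 2.5 gives (i). For a semialgebraic cone, $h$ is a bounded semialgebraic function of $s/t$ alone, which gives (ii).

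In (iii), only one implication needs proof. Suppose that all orders are regular but $h$ has two cluster values as $(t,s/t)\to0$. Choose $a$ strictly between them and different from the countably many limits of $h$ at rational orders. Since $h$ is continuous, $\{h=a\}$ meets every connected set $\{0<t<\varepsilon,\ 0<s<\varepsilon t\}$. Curve selection in the variables $(t,s/t)$ gives a scale of rational order on which $h=a$, a contradiction. □

By (iii), for semialgebraic graphs the critical orders are the only obstruction to radial-asymptotic proto-differentiability with $r_n\to0$.

The next lemma is the source of the half-integers. The choice of a minor of least weight in its proof is a standard device of tropical linear algebra [11].

**Lemma 2.7.** *Let $\Pi(t)=\{v\in\mathbb R^N:A(t)v\le b(t)\}$, where $A$ and $b$ are polynomial in $t$. Let $k\in\{1,2\}$, $d_1,\dots,d_N\in\{0,\dots,k\}$, and*
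$$\Pi(t,s)=\{v:(s^{d_1}v_1,\dots,s^{d_N}v_N)\in\Pi(t)\}.$$
*If $k\alpha\notin\mathbb Z$, then $\Pi(t_n,s_n)$ has a common limit along all scales of order $\alpha$.*

*Proof.* First consider equations $A(t)v=b(t)$. For all small $t>0$, either they are inconsistent, or they reduce to a fixed subsystem of full row rank. In the second case, choose a column basis $B$ minimizing
$$\operatorname{ord}\det A_B+\alpha\sum_{i\in B}d_i,$$
where $\operatorname{ord}$ is the order at $t=0$. The scaled system reads
$$v_i=\beta_i(t)s^{-d_i}+\sum_{j\notin B}c_{ij}(t)s^{d_j-d_i}v_j,\qquad i\in B,$$
with rational functions $\beta_i$ and $c_{ij}$.

By Cramer's rule and minimality, $\operatorname{ord}c_{ij}+\alpha(d_j-d_i)\ge0$. Since $k\alpha\notin\mathbb Z$, equality forces $d_i=d_j$. Hence each coefficient of $v_j$ has a finite limit independent of the scale. Likewise, $\operatorname{ord}\beta_i=\alpha d_i$ forces $d_i=0$. Thus each constant term either has such a limit or tends to infinity in absolute value along all scales of order $\alpha$. The solution sets therefore converge to a fixed affine subspace or to $\emptyset$.

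Now consider inequalities, and put $h(t,s)=\min\{1,d(\zeta,\Pi(t,s))\}$. For irrational $\alpha$, apply Lemma 2.5. For rational $\alpha$, the semialgebraic function $h(t,t^\alpha)$ has a limit $h_0$.

The distance to a nonempty polyhedron equals the distance to the affine subspace defined by the constraints active at the nearest point. By the first part, $h$ therefore has only finitely many cluster values along scales of order $\alpha$. Suppose that $h(t_n,s_n)\to h_1\ne h_0$ along such a scale. Since $h$ is continuous in $s$, choosing $s$ between $s_n$ and $t_n^\alpha$ makes every number between $h_0$ and $h_1$ a cluster value. This is a contradiction. □

## 3. Critical orders of Borwein efficient solution map and Borwein efficient frontier map

Let $f:P\times X\to\mathbb R^m$ and $g:P\times X\to\mathbb R^l$. Put $C(p)=\{x:g(p,x)\le0\}$, $F(p)=f(p,C(p))$, and
$$\mathcal B(p)=\operatorname{BoMin}_KF(p),\qquad \mathcal H(p)=\{x\in C(p):f(p,x)\in\mathcal B(p)\}.$$
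Fix $\bar x\in\mathcal H(\bar p)$ and $\bar y=f(\bar p,\bar x)$. Critical orders of $\mathcal H$ and $\mathcal B$ are taken at $(\bar p,\bar x)$ and $(\bar p,\bar y)$, in an arbitrary direction. We always assume the following.

**(S)** The maps $f$ and $g$ are $C^\infty$. For some $\rho>0$ and all $p$ near $\bar p$, each $f_i(p,\cdot)$ is $\rho$-strongly convex and each $g_j(p,\cdot)$ is convex. There is $\hat x$ with $g(\bar p,\hat x)<0$.

We also consider two successively smaller classes.

**(N)** The constraints active at $(\bar p,\bar x)$ are all affine in $(p,x)$, or their gradients with respect to $(p,x)$ are linearly independent there.

**(U)** No constraint is active at $(\bar p,\bar x)$.

Translate so that $\bar p$, $\bar x$ and $\bar y$ are zero. For $p$ in a small neighborhood of $0$ and $\lambda\in\Delta$, let $x(p,\lambda)$ be the unique minimizer of $\langle\lambda,f(p,\cdot)\rangle$ on $C(p)$. Let $\Gamma$ be the set of all points $(p,x(p,\lambda))$. Write $z=(p,x)$ and $\Phi(z)=(p,f(z))$. The first part of the next lemma is the classical scalarization of [4, 6].

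**Lemma 3.1.** (i) *$\mathcal H(p)=\{x(p,\lambda):\lambda\in\Delta,\ \lambda>0\}$.*

(ii) *If $z_n\in\Gamma$ and $\Phi(z_n)\to0$, then $z_n\to0$.*

*Proof.* (i) Positive weights clearly give Borwein minimal points. Conversely, let $y\in\mathcal B(p)$, and let $N$ be the closed cone generated by $F(p)-y$. Since $N\cap(-K)=\{0\}$, the cone $N+K$ is closed and meets $-K$ only at $0$. It contains the closed convex cone generated by $F(p)+K-y$. Strictly separating the latter from $-\Delta$ gives the required positive weights.

(ii) Write $\bar x=x(0,\bar\lambda)$ with $\bar\lambda>0$. By strong convexity, $(z_n)$ is bounded. Any cluster point $(0,x)$ is feasible and satisfies $f(0,x)=0$. Hence $x=x(0,\bar\lambda)=0$. □

We keep the notation $\bar\lambda$. Since $x(p,\cdot)$ is continuous, Remark 2.4 allows us to replace $\operatorname{gph}\mathcal H$ by $\Gamma$ and $\operatorname{gph}\mathcal B$ by $\Phi(\Gamma)$. By convexity and Lemma 3.1(ii), deleting the constraints inactive at $0$ changes neither set near $0$. We may therefore assume $g(0)=0$.

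Let $M(z)$ be the matrix with columns $\nabla_xf_i(z)$ and $\nabla_xg_j(z)$. Slater's condition bounds the multipliers of all weighted problems with $p$ near $0$ by a constant $R$. For $I\subseteq\{1,\dots,l\}$, put
$$N_I=\{v\in\mathbb R^l:v\le0,\ v_I=0\},\qquad \Omega_I=\{(\lambda,\mu)\in\Delta\times[0,R]^l:\mu_j=0\text{ for }j\notin I\}.$$
Near $0$, the Karush–Kuhn–Tucker conditions give
$$z\in\Gamma\iff g(z)\in N_I\ \text{ and }\ M(z)\omega=0\ \text{ for some }I\text{ and }\omega\in\Omega_I.\tag{3.1}$$

From now on, $k=2$ in general and $k=1$ under (N). We write
$$J=\nabla g(0),\qquad M_0=M(0),\qquad M'(\zeta)=\nabla M(0)\zeta.$$
We put $Q(\zeta)=\frac12\nabla^2g(0)(\zeta,\zeta)$ if $k=2$, and $Q=0$ if $k=1$. The next estimate is a form of the usual Hölder stability under quadratic growth [3].

**Proposition 3.2.** *For all $z$ near $0$, all $I$ and all $\omega\in\Omega_I$,*
$$d(z,\Gamma)\le c\big(\|M(z)\omega\|+d(g(z),N_I)^{1/k}\big).\tag{3.2}$$

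*Proof.* Let $\omega=(\lambda,\mu)$, $\varepsilon=d(g(z),N_I)$ and $x^*=x(p,\lambda)$, with multiplier $\mu^*$. Put $L(\cdot,\mu)=\langle\lambda,f(p,\cdot)\rangle+\langle\mu,g(p,\cdot)\rangle$. We have $\langle\mu^*,g(z)\rangle\le c\varepsilon$ and $\langle\mu,g(z)\rangle\ge-c\varepsilon$. Hence
$$L(x^*,\mu)\le L(x^*,\mu^*)\le L(x,\mu^*)\le L(x,\mu)+c\varepsilon.$$
Strong convexity of $L(\cdot,\mu)$ now yields
$$\tfrac\rho2\|x-x^*\|^2\le\|M(z)\omega\|\,\|x-x^*\|+c\varepsilon,$$
which proves (3.2) for $k=2$.

Under (N), Hoffman's lemma or the submersion theorem gives $z'$ with $g(z')\in N_I$ and $\|z'-z\|\le c\varepsilon$. Applying the case $k=2$ to $z'$ proves (3.2) for $k=1$. □

**Theorem 3.3.** *Under* (S), *every critical order of $\mathcal H$ belongs to $\frac12\mathbb Z$. If* (N) *also holds, it is an integer.*

*Proof.* Let $k\alpha\notin\mathbb Z$. Let $\hat g(t)$, $\hat J(t)$ and $\hat M(t)$ be Taylor polynomials of $g(tw)$, $\nabla g(tw)$ and $M(tw)$ of a degree greater than $2\alpha$. Take a scale of order $\alpha$, let $\zeta_n\to\zeta$, and put $z_n=t_nw+s_n\zeta_n$. Expanding at $t_nw$ gives
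$$\begin{aligned}g(z_n)&=\hat g(t_n)+s_n\hat J(t_n)\zeta_n+s_n^k\,(Q(\zeta)+o(1)),\\ M(z_n)&=\hat M(t_n)+s_n\,(M'(\zeta)+o(1)).\end{aligned}\tag{3.3}$$
By Lemma 2.7, the polyhedra
$$\begin{aligned}\Pi_I(t,s)&=\{(\zeta,a):\hat g(t)+s\hat J(t)\zeta+s^ka\in N_I\},\\ \Pi'_I(t,s)&=\{(\omega,h):\omega\in\Omega_I,\ \hat M(t)\omega+sh=0\}\end{aligned}$$
have limits $\Pi_I$ and $\Pi'_I$ that do not depend on the scale. We show that $\Gamma_{t_n,s_n}$ converges to
$$T=\{\zeta:(\zeta,Q(\zeta))\in\Pi_I\text{ and }(\omega,M'(\zeta)\omega)\in\Pi'_I\text{ for some }I,\omega\}.$$

Suppose that $z_n\in\Gamma$ along a subsequence. In (3.1) we may assume that $I$ is fixed and $\omega_n\to\omega$. Then (3.3) gives $\zeta\in T$.

Conversely, let $\zeta\in T$. Choose
$$\Pi_I(t_n,s_n)\ni(\zeta_n,a_n)\to(\zeta,Q(\zeta)),\qquad \Pi'_I(t_n,s_n)\ni(\omega_n,h_n)\to(\omega,M'(\zeta)\omega).$$
By (3.3), $d(g(z_n),N_I)=o(s_n^k)$ and $M(z_n)\omega_n=o(s_n)$. Proposition 3.2 gives $d(z_n,\Gamma)=o(s_n)$, so $\zeta$ belongs to the lower limit. □

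All orders allowed by Theorem 3.3 occur.

**Example 3.4.** (i) Let $j\ge2$ be an integer and $f(p,x)=(x-p^j)^2+p^j$, without constraints. Then $\mathcal H(p)=\mathcal B(p)=\{p^j\}$. For $w=(1,0)$ and $s=t^j$, the limit is $\mathbb R\times\{1\}$. This is not a cone, so $j$ is critical for both maps.

(ii) Let $j\ge3$ be an integer, $P=X=\mathbb R^2$, and
$$f=\tfrac12(x_1-p_2)^2+x_2+\tfrac12x_2^2,\qquad C(p)=\{x:2x_2\ge x_1^2,\ 2x_2\ge p_1^j\}.$$
Let $p_1>0$. If $p_2^2\le p_1^j$, the solution is $(p_2,p_1^j/2)$. A solution with $x_1^2>p_1^j$ satisfies $p_2=x_1(2+x_2)$. For $w=(1,0,0,0)$ and $s=t^{j/2}$, the lower limit thus contains $(0,1,1,0)$, while the upper limit does not contain $(0,2,2,0)$. By Remark 2.4(ii), $j/2$ is critical for $\mathcal H$.

To treat the frontier, we approximate $\Gamma$ by a cone. Let $\mathcal T$ be the set of $\zeta$ for which there are $I$ and $\omega\in\Omega_I$ with
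$$J\zeta\in N_I,\quad Q(\zeta)\in N_I+\operatorname{range}J,\quad M_0\omega=0,\quad -M'(\zeta)\omega\in\mathbb R_+M_0\Omega_I.\tag{3.4}$$
The cones on the right-hand sides are polyhedral and $\Omega_I$ is compact, so $\mathcal T$ is a closed semialgebraic cone. The second condition reflects the selection of multipliers by second-order terms, as in [7, 16]. We state the approximation abstractly because it will be used twice.

**Proposition 3.5.** *Let $\Gamma\ni0$ be any set satisfying* (3.1) *and* (3.2) *near $0$, for some $k\in\{1,2\}$ and smooth maps $M$ and $g$ with $g(0)=0$. Put $\gamma=1+1/k$.*

(i) *$\Gamma$ is $\gamma$-close to $\mathcal T$.*

(ii) *Let $\Phi$ be any smooth map with $\Phi(0)=0$ that has the property in Lemma* 3.1(ii) *and satisfies $\mathcal T\cap\ker\nabla\Phi(0)=\{0\}$. Then $\|z\|\le c\|\Phi(z)\|$ on $\Gamma$ near $0$, and $\Phi(\Gamma)$ is $\gamma$-close to $\nabla\Phi(0)\mathcal T$.*

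*Proof.* First, $\mathcal T$ contains the contingent cone of $\Gamma$ at $0$. Indeed, let $z_n\in\Gamma$, $t_n\to0^+$ and $z_n/t_n\to\zeta$, with $I$ fixed and $\omega_n\to\omega$ in (3.1). Then $M_0\omega=0$, and the other conditions in (3.4) follow from
$$\frac{g(z_n)}{t_n}\to J\zeta,\qquad \frac{M_0\omega_n}{t_n}\to-M'(\zeta)\omega,\qquad \frac{g(z_n)-Jz_n}{t_n^2}\to\tfrac12\nabla^2g(0)(\zeta,\zeta).$$

Next, let $\zeta\in\mathcal T$ be small, with $I$ and $\omega$ as in (3.4). Hoffman's lemma gives $e=O(\|\zeta\|^2)$ with $Je+Q(\zeta)\in N_I$. The polytope $M_0\Omega_I$ contains $0$, so it coincides near $0$ with $\mathbb R_+M_0\Omega_I$. Hoffman's lemma therefore also gives $\omega'\in\Omega_I$ with $M_0\omega'=-M'(\zeta)\omega$ and $\omega'-\omega=O(\|\zeta\|)$. By Taylor's formula,
$$d(g(\zeta+e),N_I)=O(\|\zeta\|^{k+1}),\qquad M(\zeta+e)\omega'=O(\|\zeta\|^2).$$
Thus (3.2) yields $d(\zeta,\Gamma)\le c\|\zeta\|^\gamma$.

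Conversely, let $z\in\Gamma$ have small norm $t$, with $I$ and $\omega$ as in (3.1). By Hoffman's lemma, $z=z_0+z_1$ with $Jz_0\in N_I$ and $z_1=O(t^2)$. Since $M_0\omega=O(t)$, compactness shows that $\Omega_I\cap\ker M_0\neq\emptyset$ when $t$ is small. By Hoffman's lemma, this set contains a point $\omega_0=\omega+O(t)$. For $0<\theta\le1$, put
$$z_\theta=\theta z_0+\theta^2z_1,\qquad \omega_\theta=\omega_0+\theta(\omega-\omega_0)\in\Omega_I.$$
Taylor's formula gives, uniformly in $\theta$,
$$\begin{aligned}g(z_\theta)&=(\theta-\theta^2)Jz_0+\theta^2g(z)+O(\theta^2t^3),\\ M(z_\theta)\omega_\theta&=\theta\big(M_0\omega+M'(z)\omega_0\big)+O(\theta t^2)=O(\theta t^2),\end{aligned}$$
where the last equality uses $M(z)\omega=0$. By (3.2), $d(\theta z,\Gamma)\le c\theta t^\gamma$. Dividing by $\theta$ and letting $\theta\to0$, we find a contingent vector within $ct^\gamma$ of $z$. This proves (i).

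For (ii), closedness of $\mathcal T$ gives $\|\zeta\|\le c\|\nabla\Phi(0)\zeta\|$ on $\mathcal T$. Both claims now follow from (i), the property in Lemma 3.1(ii), and $\Phi(z)=\nabla\Phi(0)z+O(\|z\|^2)$. □

**Theorem 3.6.** *Under* (S), *every critical order of $\mathcal B$ is a rational number $\alpha\ge3/2$. If* (N) *also holds, then $\alpha\ge2$.*

*Proof.* Let $\zeta\in\mathcal T\cap\ker\nabla\Phi(0)$, with $I$ and $\omega$ as in (3.4). Then $\zeta=(0,\xi)$, $\nabla_xf(0)\xi=0$ and $\nabla_xg_I(0)\xi=0$. Hence $\xi$ is orthogonal to $M_0\Omega_I$, and
$$0=\langle\xi,M'(\zeta)\omega\rangle\ge\rho\|\xi\|^2.$$
So Proposition 3.5(ii) applies. Proposition 2.6(ii) then excludes all orders below $1+1/k$.

For rationality, fix an integer $N\ge2$. Let $g_N$, $M_N$ and $\Phi_N$ be the Taylor polynomials of $g$, $M$ and $\Phi$ of degree $2N$ at $0$. Let $\Gamma_N$ be the semialgebraic set of points $z$ with $\|z\|\le\varepsilon$ such that
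$$\|M_N(z)\omega\|+d(g_N(z),N_I)\le\|z\|^{2N}\quad\text{for some }I\text{ and }\omega\in\Omega_I.$$
It contains $\Gamma$ near $0$. By (3.2), $d(z,\Gamma)\le c\|z\|^N$ on $\Gamma_N$. For small $\varepsilon$, Proposition 3.5(ii) therefore gives $\|z\|\le c\|\Phi_N(z)\|$ on $\Gamma_N$. Consequently, $\Phi(\Gamma)$ is $N$-close to the semialgebraic set $\Phi_N(\Gamma_N)$. Since $N$ is arbitrary, Proposition 2.6(i) completes the proof. □

Without active constraints, two further gaps appear. Their proof uses the positivity of $\bar\lambda$.

**Theorem 3.7.** *Under* (S) *and* (U), *the map $\mathcal B$ has no critical order in $(2,3)\cup(3,4)$.*

*Proof.* *Step 1: coordinates.* Subtracting $\nabla_pf(0)p$ from $f$ moves $\Phi(\Gamma)$ by a linear isomorphism, so we may assume $\nabla_pf(0)=0$. Put $A=\nabla_xf(0)$, $V=\operatorname{range}A$ and $W=V^\perp$. Then $\bar\lambda\in W$. With $\pi$ denoting orthogonal projections, use the local coordinates
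$$q=(p,\eta),\qquad \eta=\pi_Vf(p,x),\qquad \xi=\pi_{\ker A}x.$$
Then $f=\eta+\phi(q,\xi)$, where $\phi$ has values in $W$, $\phi(0)=0$ and $\nabla\phi(0)=0$. We identify $\Phi$ with $(q,\phi(q,\xi))$.

By Proposition 3.5(ii), $\|\xi\|\le c_0\|q\|$ on $\Gamma$ near $0$, and hence $\phi=O(\|q\|^2)$ there. If the direction has a nonzero component in $W$, the limit along every scale is empty. So let $w=(\bar q,0)$.

*Step 2: rescaling.* The maps
$$\Psi(t,q,\xi)=t^{-2}\phi(tq,t\xi),\qquad \widetilde M(t,q,\xi)\lambda=\big(\pi_V\lambda+\nabla_\eta\phi(tq,t\xi)^\top\lambda,\ \nabla_\xi\Psi(t,q,\xi)^\top\lambda\big)$$
extend smoothly to $t=0$. For bounded $(q,\xi)$ and small $t\ne0$, the point $(tq,t\xi)$ lies in $\Gamma$ exactly when $\widetilde M(t,q,\xi)\lambda=0$ for some $\lambda\in\Delta$.

At $(t,q)=(0,\bar q)$, this equation says that $\lambda\in\Delta\cap W$ and that $\xi$ is stationary for the quadratic function $\langle\lambda,\Psi(0,\bar q,\cdot)\rangle$. For such $\lambda$, the function $\langle\lambda,\phi\rangle=\langle\lambda,f\rangle$ has zero gradient at $0$. The Hessian of the quadratic function is therefore the restriction of $\nabla^2_{xx}\langle\lambda,f\rangle(0)$ to $\ker A$, which is positive definite. Hence the solutions $(\xi,\lambda)$ form a nonempty compact set.

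Fix $R'>c_0(\|\bar q\|+1)$ with $\|\xi\|<R'$ on that set, and put
$$Z(t,q)=\{\xi:\|\xi\|\le R',\ \widetilde M(t,q,\xi)\lambda=0\text{ for some }\lambda\in\Delta\},\qquad E(t,q)=\Psi(t,q,Z(t,q)).$$

Robinson's condition, with $D=\ker A\times\Delta$, holds at each of these solutions. Indeed, the derivative in $\xi$ maps onto $\{0\}\times\ker A$. The first component of $\widetilde M(\Delta-\lambda)$ is the convex set $\pi_V\Delta$. For every small $v\in V$ we have $\bar\lambda+v>0$, so this set contains a positive multiple of $v$. It is thus a neighborhood of $0$ in $V$.

It follows that, for $(t,q)$ near $(0,\bar q)$, the set $Z(t,q)$ is nonempty and
$$d(\xi,Z(t,q))\le c\|\widetilde M(t,q,\xi)\lambda\|\qquad(\|\xi\|\le R',\ \lambda\in\Delta).\tag{3.5}$$
Near the compact solution set this is Robinson's theorem, and away from it the residual is bounded below. By (3.5), $Z$ and $E$ are Lipschitz near $(0,\bar q)$ in the Hausdorff distance.

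*Step 3: the interval $(2,3)$.* Fix a scale. For large $n$, a point $(q',y')$ of a fixed ball lies in $\Phi(\Gamma)_{t_n,s_n}$ exactly when
$$y'\in\sigma_n^{-1}E\big(t_n,\bar q+(s_n/t_n)q'\big),\qquad \sigma_n:=s_n/t_n^2.$$
Replacing the second argument of $E$ by $\bar q$ changes the right-hand side by $O(t_n)$. Write $E(t)=E(t,\bar q)$. It suffices to show that $E(t_n)/\sigma_n$ has a common limit along all scales of order $\alpha$.

If $2<\alpha<3$, then $\sigma_n\to0$ and $t_n/\sigma_n\to0$. We may thus replace $E(t_n)$ by $E(0)$. This set is semialgebraic, so $E(0)/\sigma$ converges as $\sigma\to0^+$.

*Step 4: the interval $(3,4)$.* If $0\notin E(0)$, the limit is empty. Otherwise, choose $\xi_0\in Z(0,\bar q)$ with $\Psi(0,\bar q,\xi_0)=0$. This point is unique, because it is the unique minimizer of some $\langle\lambda,\Psi(0,\bar q,\cdot)\rangle$. We apply Proposition 3.5 at $(0,\xi_0)$, with $k=1$ and no map $g$, to
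$$\widetilde\Gamma=\{(t,\xi):|t|<\varepsilon,\ \xi\in Z(t,\bar q)\},\qquad\widetilde\Phi(t,\xi)=(t,\Psi(t,\bar q,\xi)).$$
The error bound is (3.5). The property in Lemma 3.1(ii) follows from compactness and the uniqueness of $\xi_0$.

For the kernel condition, let $(0,\dot\xi)$ satisfy (3.4) for $\widetilde M$, with $\nabla_\xi\Psi\,\dot\xi=0$. Here derivatives are taken at $(0,\bar q,\xi_0)$. For some $\lambda\in\Delta\cap W$ and $\lambda'\ge0$, we then have
$$-\nabla^2_{\xi\xi}\langle\lambda,\Psi\rangle\,\dot\xi=\nabla_\xi\Psi^\top\lambda'.$$
Taking the inner product with $\dot\xi$ gives $\dot\xi=0$.

Therefore $\operatorname{gph}E$ is $2$-close to a semialgebraic cone. For $3<\alpha<4$, the scale $(t_n,\sigma_n)$ has order $\alpha-2\in(1,2)$. By Proposition 2.6(ii), the sets $(\operatorname{gph}E-t_n(1,0))/\sigma_n$ have a common limit $T$. Since $E$ is Lipschitz, $E(t_n)/\sigma_n$ converges to $\{y:(0,y)\in T\}$. □

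We now construct the remaining orders. For $\xi=(\xi_0,\dots,\xi_r)$, put $\delta(\xi)=\sum_{j=0}^r(-1)^j\binom rj\xi_j$. Partial fractions give
$$R_r(u,\theta):=\sum_{j=0}^r\binom rj\frac{(-1)^j}{u+j\theta}=\frac{r!\,\theta^r}{u(u+\theta)\cdots(u+r\theta)}.\tag{3.6}$$
In both examples, $P=\mathbb R$, the reference point is $0$, and $w=(1,0)$. The decision $x=(x^{(1)},x^{(2)},x^{(3)},\eta)$ consists of three blocks indexed from $0$ and a scalar. We put
$$D(x)=\tfrac12\sum_{i,j}j\,\big(x^{(i)}_j\big)^2,\qquad \Sigma(x)=\sum_{i,j}x^{(i)}_j.$$
We also use an elementary comparison: adding $\nu\ell$ to a strongly convex objective, with $\ell$ linear and $\nu\ge0$, cannot increase the value of $\ell$ at the minimizer.

**Example 3.8.** Let $\alpha=e+\beta$, where $e\ge2$ is an integer and $\beta=1-a/b$ with integers $0<a<b$. Take $x^{(1)},x^{(2)}\in\mathbb R^{a+1}$ and $x^{(3)}\in\mathbb R^{b+1}$. Put $\ell(x)=\delta(x^{(1)})-\delta(x^{(2)})-\delta(x^{(3)})$ and
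$$\begin{gathered}f_1=\tfrac12\|x\|^2,\qquad f_2=f_1+D,\qquad f_3=f_1+\tfrac12\|x^{(2)}\|^2-p^{e-1}(\Sigma+\eta),\\ f_4=f_1+\ell,\qquad f_5=f_1-p\eta.\end{gathered}$$

First consider the unconstrained weighted problems for $p>0$. Write $\theta=\lambda_2$ and $\sigma=\lambda_3$. If $\lambda_4=0$, the minimizer satisfies
$$x^{(i)}_j=\frac{p^{e-1}\sigma}{1+j\theta}\quad(i=1,3),\qquad x^{(2)}_j=\frac{p^{e-1}\sigma}{1+\sigma+j\theta}.$$
Hence $\ell=p^{e-1}\sigma\psi$, where $\psi=R_a(1,\theta)-R_a(1+\sigma,\theta)-R_b(1,\theta)$. By (3.6), there are $c_1,c_2>0$ such that
$$c_1\sigma\theta^a-c_2\theta^b\le\psi\le c_2\sigma\theta^a-c_1\theta^b\le c\,\sigma^{1/\beta}\qquad(0\le\theta,\sigma\le1).\tag{3.7}$$

For arbitrary weights, the comparison gives $\ell\le cp^{e-1}\sigma^{1+1/\beta}$, and $\eta=p^{e-1}\sigma+p\lambda_5$. Thus $y=f(p,x)$ satisfies $y_1-y_5\ge p^e\sigma$, and
$$\frac{y_4-y_1}{p^\alpha}\le c\left|\frac{y_1-y_5}{p^\alpha}\right|^{1+1/\beta}.\tag{3.8}$$

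Now choose $\lambda_4=\lambda_5=0$, $\sigma=p^\beta$ and $\theta=\varepsilon p^{1/b}$, with $\varepsilon>0$ small and fixed. By (3.7), $y_4-y_1$ lies between two positive multiples of $p^\alpha$. Moreover, $x=O(p^{\alpha-1})$, and hence $y=O(p^\alpha)$.

Consequently, the upper limit for $s=t^\alpha$ contains a point with $y_4>y_1$, and all its points satisfy $y_4-y_1\le c|y_1-y_5|^{1+1/\beta}$. Small multiples of that point violate the inequality, so the upper limit is not a cone. It remains to make the reference point Borwein minimal, which we do in two ways.

(i) Add the affine constraint $\ell(x)\ge-p$. Then $F(0)\subseteq K$, so $0\in\mathcal B(0)$, and (S) and (N) hold. Since $\ell=y_4-y_1$, the constraint is inactive when $p\sim t$ and $y=O(t^\alpha)$. The upper limit is unchanged, so $\alpha$ is critical for $\mathcal B$.

(ii) Instead, multiply all terms linear in $x$ by $p$, and impose no constraint. Again $F(0)\subseteq K$, and now (S) and (U) hold. The new objective is $p^2f(p,x/p)$, so the frontier is multiplied by $p^2$ for $p>0$. The argument above applies with $p^{\alpha+2}$ in place of $p^\alpha$. Thus $\alpha+2$ is critical for $\mathcal B$.

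**Example 3.9.** Let $\alpha=1+a/(2b)$ with integers $1\le b\le a<2b$. This covers $\mathbb Q\cap[3/2,2)$. Take $x^{(1)}\in\mathbb R^{a+1}$ and $x^{(2)},x^{(3)}\in\mathbb R^{b+1}$. By (3.6), we can choose $L>0$ with $2R_a(1,\theta)\le LR_b(1,\theta)$ on $[0,1]$. Put
$$\ell=\delta(x^{(1)})+L\big(\delta(x^{(3)})-\delta(x^{(2)})\big),$$
$$f_1=\tfrac12\|x\|^2-p\Sigma+\eta,\qquad f_2=f_1+D,\qquad f_3=f_1+\ell,$$
and impose
$$\eta\ge0,\qquad \eta\ge\tfrac12\big(\delta(x^{(3)})^2-p^3\big),\qquad \ell(x)\ge-p.$$
Then (S) holds and $F(0)\subseteq K$, so $0\in\mathcal B(0)$. As in Example 3.8(i), the third constraint can be ignored in computing the limit for $s=t^\alpha$.

Let $p>0$, $\lambda_3=0$ and $\theta=\lambda_2$. The optimality conditions give $\mu_1+\mu_2=1+\eta$ and
$$\delta(x^{(1)})=pR_a(1,\theta),\qquad \delta(x^{(2)})=pR_b(1,\theta),\qquad\delta(x^{(3)})=\frac{pR_b(1,\theta)}{1+\mu_2\kappa},$$
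where $\kappa=\sum_j\binom bj^2/(1+j\theta)\in[1,4^b]$.

If $\mu_2\ge1$, then $\ell\le0$ by the choice of $L$. If $\mu_2<1$, then $\mu_1>0$, so $\eta=0$ and $\delta(x^{(3)})\le p^{3/2}$. This gives $\theta\le cp^{1/(2b)}$ and $\ell\le pR_a(1,\theta)\le cp^\alpha$. By the comparison, $y_3-y_1=\ell\le cp^\alpha$ for all weights.

For $\theta=\varepsilon p^{1/(2b)}$ with $\varepsilon>0$ small and fixed, the optimality conditions hold with $\eta=0$ and $\mu=(1,0)$. Then $y_1,y_2=O(p^2)$, while $\ell=pR_a(1,\theta)$ is asymptotic to a positive multiple of $p^\alpha$.

On the upper limit for $s=t^\alpha$, the function $y_3-y_1$ is therefore bounded above and somewhere positive. That set is not a cone, so $\alpha$ is critical for $\mathcal B$.

**Theorem 3.10.** *Among problems satisfying* (S), *fix one of the classes* (S), (N), (U), *and one of the maps $\mathcal H$, $\mathcal B$. A number $\alpha>1$ is a critical order of that map, for some problem of the class and some direction, if and only if it belongs to the corresponding entry of Table* 1. *Every such number occurs for data quadratic in $x$ and polynomial in $p$, with at most five objectives. The dimension of $X$ may depend on $\alpha$.*

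*Proof.* Necessity follows from Theorems 3.3, 3.6 and 3.7. Example 3.4 gives all orders for $\mathcal H$ and all integer orders for $\mathcal B$. Example 3.8 gives the noninteger rationals above $2$ in class (N) and those above $4$ in class (U). Example 3.9 gives the remaining orders in class (S). □

**Remark 3.11.** (i) Under (S) and (N), Propositions 2.6(ii) and 3.5 give each of the two maps a common limit along all scales with $t_n^2/s_n\to0$. This is proto-differentiability on the whole second-order asymptotic range of [12, 22]. It needs no directional compactness, domination property, or injectivity of $\nabla_xf$. Examples 3.4(ii) and 3.9 show that it can fail under (S) alone.

(ii) Borwein minimality cannot be weakened to Pareto minimality in Theorem 3.7. In Example 3.8, before either modification, there are no constraints and the origin is Pareto minimal. Yet the difference quotients of $\operatorname{gph}\mathcal B$ about the origin have no common limit at the chosen order, which can be any noninteger rational above $2$.

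(iii) The results of [1, 20, 21] give derivative formulas at prescribed integer powers of $t$, and [13] concerns the case in which no order is critical. Theorem 3.10 does not give formulas at the critical orders. It determines where they can lie, for smooth strongly convex problems.
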